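# Multivariate Projection versus Depth: An $n^{1/4}$ Norm Threshold for Matrix Computation in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. proposed replacing ReLU by projections onto convex cones, and asked whether multivariate activations are advantageous. We study this question at arbitrary depth, in terms of the product $L$ of the spectral norms of the weights. Consider a network of size $s$ built from arbitrary 1-Lipschitz units with boundedly many inputs and outputs, and from second-order cone projections of any dimension. Suppose that $L\log^{3/4}(sn)=o(n^{1/4})$. We prove that, in mean square on Gaussian $n\times n$ matrices, the network approximates the projection onto the semidefinite cone asymptotically no better than an affine map. It also predicts a matrix product no better than the constant zero. The exponent $1/4$ is sharp: polynomial-size ReLU networks with $L=O(n^{1/4})$ multiply Gaussian matrices with vanishing relative error. One semidefinite projection unit does so to any fixed relative accuracy with $L$ independent of $n$. The lower bound comes from a diffusion on the orthogonal group whose rates may be negative, but which almost preserves positivity.

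## 1 Introduction

Most activation functions act on one coordinate at a time. Li et al. [1] interpret ReLU as the projection step of Projected Gradient Descent (PGD) and replace it by a Multivariate Projection Unit (MPU). Their discussion follows the hierarchy of linear, Second-Order Cone (SOC) and semidefinite constraints. Their separation theorem concerns exact representation of the SOC projection by ReLU networks with one hidden layer. It leaves open the more important question: does a multivariate unit retain an advantage when its competitor may be deep, may choose its own activations, and need only be accurate on average?

We answer this question for networks with a controlled product $L$ of spectral norms. This is the usual bound on a network's Lipschitz constant, and it enters both robustness certificates and generalization bounds [2, 3]. ReLU networks with $L=1$ are universal approximators of 1-Lipschitz maps on compact sets [4], so any obstruction must involve size.

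The advantage appears at the semidefinite level of the hierarchy. The projection $\Pi_+$ onto the Positive Semidefinite (PSD) cone is a single unit with $L=1$. At bounded $L$, networks made of scalar or SOC units need size $\exp(\Omega(n^{1/3}))$ merely to improve on the best affine approximation of $\Pi_+$ by a constant.

The paper makes three contributions.

- **A barrier at every depth.** Below $L=n^{1/4}/\log^{3/4}n$, polynomial-size networks of bounded-arity or SOC units gain asymptotically nothing over affine maps, for matrix functions or matrix products of Gaussian inputs (Theorem 1).
- **A matching construction.** At $L=O(n^{1/4})$, polynomial-size ReLU networks multiply two matrices of bounded operator norm with bounded Frobenius error (Theorem 2).
- **A general method.** An almost positive diffusion proves the barrier for every Lipschitz certificate assembled from few nonnegative kernels of small rank, including LipSDP (Theorems 3 and 4).

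Proofs are in Appendices A–D, and related works are discussed in Appendix E.

## 2 Multivariate Activation Functions in Deep Networks

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbb S^n$ is the space of real symmetric matrices, and $n\ge3$. The letters $C,c$ denote positive absolute constants.

### 2.1 Motivation: Semidefinite Projection and Matrix Products

For $X=U\operatorname{diag}(\lambda)U^\top$, write $\varphi(X)=U\operatorname{diag}(\varphi(\lambda_i))U^\top$. The nonlinearity of PGD for a semidefinite program is $\Pi_+(X)=\varphi(X)$ with $\varphi(x)=\max(x,0)$. This unit also multiplies matrices.

**Example 1.** Let $\|X\|_{\rm op}\le1$ and $0<\eta\le1$. The upper left block of
$$\Pi_+\begin{pmatrix}I&\eta X\\ \eta X&-I\end{pmatrix}$$
is $\frac12\big(I+\sqrt{I+\eta^2X^2}\big)$. Subtracting $I$ and multiplying by $4/\eta^2$ gives $X^2$ with operator norm error at most $\eta^2/4$. The two linear layers have norm product at most $6/\eta$.

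Products reduce to squares, since
$$X=\begin{pmatrix}0&B_1&0\\B_1^\top&0&B_2\\0&B_2^\top&0\end{pmatrix}\quad\text{has}\quad (X^2)_{13}=B_1B_2. \tag{1}$$

### 2.2 Model

**Definition 1.** An *$m$-local network* is an alternating composition of affine maps and activation layers, of any depth. An activation layer partitions its coordinates into groups and applies one of the following units to each group:

1. any 1-Lipschitz map with at most $m$ inputs and at most $m$ outputs;
2. the projection onto a cone $\{(t,v):\|v\|\le t\tan\alpha\}$, with any dimension, axis and angle $\alpha\in(0,\pi/2)$.

The *size* $s\ge1$ is the total number of coordinates entering activation layers. The *norm* $L$ is the product of the spectral norms of the affine maps' linear parts.

The units may all be different, and biases are unrestricted. ReLU, tanh, GroupSort with groups of size at most $m$, and the SOC units of [1] are covered.

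### 2.3 Expressive Capability of Local Networks

Let $\mathrm{GOE}(n)$ be the symmetric Gaussian matrix with off-diagonal variance $1/n$ and diagonal variance $2/n$. With $\mu_{\rm sc}$ the semicircle law on $[-2,2]$, put
$$R(\varphi)=\min_{a,b\in\mathbb R}\int(\varphi(x)-ax-b)^2\,d\mu_{\rm sc}(x).$$
For Lipschitz $\varphi$, this is the limiting normalized mean square error of the best map $X\mapsto aX+bI$.

**Theorem 1 (The affine barrier).** Let $F$ be an $m$-local network of size $s$ and norm $L$, and set
$$\varepsilon=L\,\frac{(m\log(msn))^{3/4}}{n^{1/4}}.$$

(a) If $F:\mathbb S^n\to\mathbb S^n$, $X\sim\mathrm{GOE}(n)$ and $\varphi$ is Lipschitz, then
$$\Big(\tfrac1n\mathbb E\|F(X)-\varphi(X)\|^2\Big)^{1/2}\ge\sqrt{R(\varphi)}-C\varepsilon-o(1),$$
where the $o(1)$ term depends only on $\varphi$ and $n$.

(b) Fix $d\ge2$, and let $B_1,\dots,B_d$ be independent $n\times n$ matrices with independent $N(0,1/n)$ entries. If $F:(\mathbb R^{n\times n})^d\to\mathbb R^{n\times n}$, then
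$$\tfrac1n\big|\mathbb E\langle F(B_1,\dots,B_d),B_1\cdots B_d\rangle\big|\le C_d\,\varepsilon .$$
Consequently $\frac1n\mathbb E\|F-B_1\cdots B_d\|^2\ge1-2C_d\varepsilon$, while the zero map has error $1$.

For the PSD projection,
$$R(\varphi)=\frac14\Big(1-\frac{64}{9\pi^2}\Big)\approx0.0699 .$$
The case $d=3$ of (b) is the product $QK^\top V$ of linear attention, on independent square Gaussian inputs.

**Remark 1.** To beat either baseline by a fixed amount, a network needs $\varepsilon=\Omega(1)$. This forces:

- $s=\exp(\Omega(n^{1/3}))$, if $L$ and $m$ are bounded;
- $m=\Omega(n^{1/3}/\log n)$, if $L$ is bounded and $s$ is polynomial;
- $L=\Omega(n^{1/4}/\log^{3/4}n)$, if $m$ is bounded and $s$ is polynomial.

The last bound is tight up to the logarithm.

**Theorem 2 (Crossing the barrier).** There is a ReLU network $F:\mathbb S^n\to\mathbb S^n$ of size $n^{O(1)}$ and norm at most $4n^{1/4}$ such that
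$$\|F(X)-X^2\|\le1\qquad\text{whenever }\|X\|_{\rm op}\le1 .$$

**Remark 2.** The Gaussian matrices above have operator norm at most $3$, except with exponentially small probability. By (1) and rescaling, Theorem 2 gives $\frac1n\mathbb E\|F-B_1B_2\|^2=O(1/n)$ with $L=O(n^{1/4})$. It also realizes the best quadratic approximation of $\Pi_+$, which lowers the error in (a) from $0.0699$ by $(4/5\pi)^2$, to about $0.0050$. Thus the exponent $1/4$ cannot be increased in either part of Theorem 1.

## 3 Extension: General Lipschitz Certificates

The proof of Theorem 1 uses only the way in which a Lipschitz bound is established.

**Definition 2.** A map $F$ is *$(L,M,r)$-certified* if, for all $x,y$,
$$L^2\|x-y\|^2-\|F(x)-F(y)\|^2=\|g(x)-g(y)\|^2+\sum_{j=1}^M\kappa_j(x,y). \tag{2}$$
Here $g$ is a continuous map into a Euclidean space. Each $\kappa_j$ is nonnegative and has *rank at most $r$*, meaning that $\kappa_j(x,y)=\langle p_j(x),q_j(y)\rangle$ for continuous $\mathbb R^r$-valued maps $p_j,q_j$.

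**Proposition 1.** An $m$-local network of size $s$ and norm $L$ is $(L,2s,2m+2)$-certified.

**Example 2.** Consider $s$ scalar activations with slopes in $[0,1]$, inputs $z_j$ and outputs $a_j$. Write $\delta$ for the difference between two evaluations. LipSDP with diagonal multipliers $\tau_j\ge0$ [5] certifies the bound $L$ by showing that
$$L^2\|\delta x\|^2-\|\delta F\|^2-2\sum_j\tau_j\,\delta a_j(\delta z_j-\delta a_j)$$
is a PSD quadratic form in $(\delta x,\delta a)$. This is an $(L,s,4)$-certificate. Theorem 1 therefore also holds with the LipSDP bound in place of the norm product.

For $\lambda\in\mathbb R^n$ and $F:\mathbb S^n\to\mathbb S^n$, define
$$X_\lambda(U)=U\operatorname{diag}(\lambda)U^\top,\qquad \bar F(\lambda)=\mathbb E\operatorname{diag}\big(U^\top F(X_\lambda(U))\,U\big),$$
where $U$ is Haar distributed on $SO(n)$. Thus $\bar F(\lambda)$ is the mean response of $F$ in the eigenbasis of its input. Call an orthogonal projection $P$ on $\mathbb R^n$ *$\beta$-flat* if $P\mathbf1=\mathbf1$ and $\max_iP_{ii}\le\beta\le1$. Necessarily $\beta\ge1/n$.

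**Theorem 3.** Let $F:\mathbb S^n\to\mathbb S^n$ be $(L,M,r)$-certified, with $M,r\ge1$. If $P$ is $\beta$-flat and $P\lambda=\lambda$, then
$$\|(I-P)\bar F(\lambda)\|\le CL\,\beta^{1/4}\big(r\log(rMn)\big)^{3/4}\|\lambda\| .$$

When $P$ projects onto $\operatorname{span}(\mathbf1,\lambda)$, this bounds the distance of the mean response from an affine function of the eigenvalues.

To prove it, we use the entries of $P$ as diffusion rates. For functions on $SO(n)$, let
$$E_{ij}f(U)=\tfrac{d}{dt}f\big(Ue^{t(e_ie_j^\top-e_je_i^\top)}\big)\big|_{t=0},$$
and define
$$N=-\frac1n\sum_{i<j}E_{ij}^2,\qquad A=-\sum_{i<j}P_{ij}E_{ij}^2 .$$
The operator $N$ is the nonnegative Laplacian, and it commutes with every $E_{ij}$. Since $P_{ij}$ may be negative, $-A$ need not generate a Markov process. A small regularization nevertheless makes it behave almost as if it did. All integrals below use Haar probability measure.

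**Theorem 4 (An almost positive diffusion).** Let $P$ be $\beta$-flat and $K\ge1$ an integer. Put $h=16000\beta$, $\sigma=1000\sqrt{hK^3}$ and
$$T=\exp(-A-hN^2-\sigma N).$$
Then $T$ is self-adjoint on $L^2(SO(n))$, $0\preceq T\preceq I$, and $T1=1$. Moreover,
$$\langle g,Tf\rangle\ge-3e^{-K/2}\qquad\text{for all measurable }f,g:SO(n)\to[0,1].$$

For small $\sigma$, the operator $T$ nearly fixes $X_\lambda$, yet it contracts $X_\mu$ by a constant factor whenever $P\mu=0$. It thus imitates a coupling of two nearly equal matrices whose nonlinear functions are far apart. Almost positivity prevents a small certificate from ruling out such a coupling.

## 4 Conclusion

At bounded norm, one semidefinite MPU can do what networks of scalar and SOC units cannot approximate better than an affine map below size $\exp(\Omega(n^{1/3}))$, whatever their depth. At polynomial size, the norm they need to multiply two Gaussian matrices is $n^{1/4}$, up to a logarithmic factor.

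Two questions remain. We do not know whether the size exponent $1/3$ is optimal. We also do not determine the norm needed to approximate $\Pi_+$ to arbitrary accuracy, since Theorem 2 captures only its quadratic part. Nothing here gives a size lower bound when the norm is unrestricted.

## A Proof of Theorem 4

Write $H_t=e^{-tN}$, $|\nabla f|^2=\frac1n\sum_{i<j}(E_{ij}f)^2$ and $f_-=\max(-f,0)$. We use three known facts about this heat semigroup.

Since $SO(n)$ has nonnegative Ricci curvature, the reverse local Poincaré and logarithmic Sobolev inequalities hold [6, Sections 4.7 and 5.5]:
$$2t|\nabla H_tf|^2\le H_t(f^2), \tag{3}$$
$$t\,\frac{|\nabla H_tg|^2}{H_tg}\le H_t(g\log g)-H_tg\log H_tg\qquad(g>0). \tag{4}$$
As a symmetric Markov semigroup, it also extends to complex times with [7]
$$\|H_z\|_{L^4\to L^4}\le1\qquad(|\arg z|\le\pi/3). \tag{5}$$

We work with polynomials in the entries of $U$. Each lies in a finite-dimensional space invariant under $A$ and $N$, so all flows below are ordinary linear differential equations.

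### A.1 The negative rates are a small perturbation

**Lemma 1.** $A+8\beta N^2\succeq0$.

*Proof.* By the Peter–Weyl theorem, it suffices to consider an irreducible representation. Let its highest weight be $w=(w_1,\dots,w_{\lfloor n/2\rfloor})$. It occurs in $(\mathbb C^n)^{\otimes\ell}$ with $\ell=\sum|w_i|$, and $N$ acts on it by the scalar $\nu=\frac1n\sum w_i(w_i+n-2i)$ [8]. The integers $|w_i|$ are nonincreasing, and $w_i$ can be negative only if $n=2i$. Chebyshev's sum inequality therefore gives
$$n\nu\ge\sum_i|w_i|(n+1-2i)\ge\ell n/2 .$$
It remains to show that $A\succeq-2\beta\ell^2$ on $(\mathbb C^n)^{\otimes\ell}$.

Expanding the squares and using $P\mathbf1=\mathbf1$ gives
$$A=\sum_aD_a+\sum_{a\ne b}(S_{ab}-Q_{ab}),$$
where subscripts indicate tensor factors and
$$D=\operatorname{diag}(1-P_{ii}),\qquad S=\sum_{i,j}P_{ij}|ij\rangle\langle ji|,\qquad Q=\sum_{i,j}P_{ij}|ii\rangle\langle jj| .$$
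Here $D\succeq1-\beta$ and $\|S\|_{\rm op}\le\max|P_{ij}|\le\beta$, while $Q$ is an orthogonal projection.

On three tensor factors, vectors in the ranges of $Q_{12}$ and $Q_{13}$ have the forms $x_{ijl}=\delta_{ij}\xi_{il}$ and $y_{ijl}=\delta_{il}\zeta_{ij}$. The columns of $\xi$ and $\zeta$ lie in the range of $P$. Every vector $v$ in that range satisfies $|v_i|\le\sqrt\beta\|v\|$, so
$$|\langle x,y\rangle|\le\sum_i|\xi_{ii}||\zeta_{ii}|\le\beta\|x\|\|y\| .$$
Hence $\|Q_{ab}Q_{ac}\|_{\rm op}\le\beta$ for $b\ne c$.

The norm of $\sum_{b\ne a}Q_{ab}$ equals that of the block Gram matrix $(Q_{ab}Q_{ac})_{b,c}$, which is at most $1+\ell\beta$. Altogether,
$$A\succeq\ell(1-\beta)-\ell(\ell-1)\beta-\ell(1+\ell\beta)=-2\beta\ell^2.\qquad\square$$

### A.2 Growth of the negative part

**Lemma 2.** Let $h'\ge8\beta$, and let $u$ be a real polynomial solution of $\partial_tu=-(A+h'N^2)u$. Then
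$$\frac d{dt}\int u_-^4\le12h'\int_{\{u<0\}}|\nabla u|^4,\qquad \frac d{dt}\int u^4\le12h'\int|\nabla u|^4 .$$

*Proof.* The function $v=u_-^2$ has a Lipschitz gradient, so it lies in the domain of $N$. Lemma 1 applies to it by density. We have
$$\frac d{dt}\int u_-^4=4\langle u_-^3,Au\rangle+4h'\langle u_-^3,N^2u\rangle .$$
Integration by parts and the chain rule give
$$4\langle u_-^3,Au\rangle=-12\sum_{i<j}P_{ij}\int u_-^2(E_{ij}u)^2=-3\langle v,Av\rangle\le3h'\|Nv\|_2^2 .$$

Put $a=-uNu$ and $b=|\nabla u|^2$. Almost everywhere, $Nv=-2(a+b)1_{\{u<0\}}$. Thus
$$4h'\langle N(u_-^3),Nu\rangle=-12h'\int_{\{u<0\}}(a^2+2ab)=-3h'\|Nv\|_2^2+12h'\int_{\{u<0\}}b^2 .$$
Adding these two estimates proves the first inequality. Applying it also to $-u$ proves the second. $\square$

### A.3 A dimension-free bound in $L^4$

Let $h_0=8\beta$, so that $h=2000h_0$, and put $G=A+hN^2$.

**Lemma 3.** $\|e^{-tG}f\|_4\le2\|f\|_4$ for every real polynomial $f$ and $t>0$.

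*Proof.* Let $\Gamma$ consist of the rays $\arg z=\pm\pi/3$, oriented upwards. Rotating the contour in the Gaussian Fourier integral gives, for $x\ge0$,
$$e^{-x^2}=\frac1{2i\sqrt\pi}\int_\Gamma e^{z^2/4-zx}\,dz,\qquad xe^{-x^2}=\frac1{2i\sqrt\pi}\int_\Gamma\frac z2\,e^{z^2/4-zx}\,dz .$$
On $\Gamma$ we have $|e^{z^2/4}|=e^{-|z|^2/8}$. Substitute $x=\sqrt aN$ and use (5). This bounds the $L^4$ operator norms of $e^{-aN^2}$ and $Ne^{-aN^2}$ by $\sqrt2$ and $\sqrt{2/a}$. Since $N^je^{-aN^2}=(Ne^{-aN^2/j})^j$,
$$\|N^je^{-aN^2}f\|_4^2\le(2j/a)^j\|f\|_4^2\qquad(j\ge1). \tag{6}$$

Next, apply (3) to the identity $u=H_\tau u+\int_0^\tau H_\rho Nu\,d\rho$. This gives $\|\nabla u\|_4\le(2\tau)^{-1/2}\|u\|_4+(2\tau)^{1/2}\|Nu\|_4$. Optimizing in $\tau$,
$$\|\nabla u\|_4^2\le4\|u\|_4\|Nu\|_4 . \tag{7}$$

Now set $a=(h-h_0)t$ and
$$z_j(\tau)=\big\|N^je^{-\tau(A+h_0N^2)}e^{-aN^2}f\big\|_4^2,$$
so that $z_0(t)=\|e^{-tG}f\|_4^2$. Lemma 2 and (7) give $(z_j^2)'\le192h_0z_jz_{j+1}$, and hence $z_j'\le96h_0z_{j+1}$. Iterating,
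$$z_0(t)\le\sum_{j<J}\frac{(96h_0t)^j}{j!}z_j(0)+\frac{(96h_0t)^J}{J!}\sup_{\tau\le t}z_J(\tau).$$

The operator $H_1$ is bounded from $L^2$ to $L^4$, and $e^{-\tau(A+h_0N^2)}$ is an $L^2$ contraction. Therefore
$$z_J(\tau)\le C_{n,f}\sup_{x\ge0}\big(x^Je^{x-ax^2}\big)^2\le C_{n,f,a}\,(J/(ea))^J .$$
Since $J!\ge(J/e)^J$, the remainder tends to zero as $J\to\infty$. By (6),
$$z_0(t)\le\Big(2+\sum_{j\ge1}(192e/1999)^j\Big)\|f\|_4^2\le4\|f\|_4^2.\qquad\square$$

### A.4 Smoothing reduces the negative part

**Lemma 4.** For continuous real $w$, $\eta>0$ and $K\ge1$,
$$\int_{\{H_\eta w<0\}}|\nabla H_\eta w|^4\le\frac{512K^2}{\eta^2}\Big(\int w_-^4+e^{-4K}\int w^4\Big).$$

*Proof.* For $g>0$, put $a=H_\eta g$ and $b=(H_\eta g^2)^{1/2}$. By (4) and Jensen's inequality,
$$|\nabla H_\eta g|\le a\sqrt{\tfrac2\eta\log\tfrac ba}\le\sqrt{\tfrac{2K}\eta}\,(a+e^{-K}b).$$
The last step is immediate if $a\ge e^{-K}b$. Otherwise it follows because $a\sqrt{\log(b/a)}$ increases on $(0,e^{-1/2}b)$. The bound extends to $g\ge0$ by a limit.

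Apply it to the positive and negative parts of $w$. Where $H_\eta w<0$, we have $H_\eta|w|\le2H_\eta w_-$. At such points,
$$|\nabla H_\eta w|\le2\sqrt{2K/\eta}\,\big(H_\eta w_-+e^{-K}(H_\eta w^2)^{1/2}\big).$$
Take fourth powers and integrate, using that $H_\eta$ contracts $L^2$ and $L^4$. $\square$

*Proof of Theorem 4.* The operator properties follow from Lemma 1 and $A1=N1=0$. For almost positivity, density lets us assume that $f$ is a polynomial with values in $[0,1]$.

Put $J=8K$ and $\eta=\sigma/J$. For $0\le j\le J$, define
$$u_j(t)=e^{-tG}H_{j\eta}f,\qquad y_j(t)=\int u_j(t)_-^4 .$$
Then $y_j(0)=0$, and Lemma 3 gives $y_j(t)\le\int u_j(t)^4\le16$. Since $u_{j+1}=H_\eta u_j$, Lemmas 2 and 4 give
$$y_{j+1}'\le\frac{6144\,hK^2}{\eta^2}\,(y_j+16e^{-4K})\le K(y_j+16e^{-4K}),$$
where the last step uses the choice of $\sigma$.

Integrating $J$ times,
$$y_J(1)\le16\frac{K^J}{J!}+16e^{-4K}e^K\le16(e/8)^{8K}+16e^{-3K}\le32e^{-3K}.$$
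Finally, $u_J(1)=Tf$, so $\langle g,Tf\rangle\ge-\|(Tf)_-\|_4\ge-3e^{-K/2}$. $\square$

## B Proof of Theorem 3

For a kernel $\kappa(U,V)=\sum_ip_i(U)q_i(V)$ with finitely many bounded measurable factors, define
$$T[\kappa]=\sum_i\langle p_i,Tq_i\rangle .$$
By bilinearity, this does not depend on the representation of $\kappa$.

**Lemma 5.** If $0\le\kappa\le B$ has rank at most $r$, then for every integer $J\ge1$,
$$T[\kappa]\ge-B\big(3J^re^{-K/2}+2r/J\big).$$

*Proof.* The functions $\kappa(U,\cdot)$ form a compact set spanning a space of dimension $r'\le r$. Choose a basis $\kappa(U_1,\cdot),\dots,\kappa(U_{r'},\cdot)$ of maximal volume. By Cramer's rule,
$$\kappa(U,V)=\sum_ic_i(U)\kappa(U_i,V)$$
with continuous $c_i$ satisfying $|c_i|\le1$.

Partition $[-1,1]^{r'}$ into cubes of side $2/J$. Their nonempty preimages under $c$ partition $SO(n)$ into at most $J^r$ sets $\Omega_a$. Pick $V_a\in\Omega_a$ and put
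$$\tilde\kappa(U,V)=\sum_a1_{\Omega_a}(U)\kappa(V_a,V).$$
Theorem 4 gives $T[\tilde\kappa]\ge-3BJ^re^{-K/2}$. Passing from $\kappa$ to $\tilde\kappa$ changes each $c_i$ by at most $2/J$. Since $T$ is a contraction, $|T[\kappa-\tilde\kappa]|\le2rB/J$. $\square$

*Proof of Theorem 3.* Choose $J=rMn$ and $K=\lceil2(r+1)\log J+3\rceil$. Lemma 5 then gives $T[\kappa]\ge-3B/(Mn)$.

For a continuous vector-valued function $u$, let $\mathcal E(u)=\langle u,(I-T)u\rangle\ge0$, with $T$ acting on each coordinate. Since $T$ is self-adjoint and $T1=1$,
$$T\big[\|u(U)-u(V)\|^2\big]=2\mathcal E(u).$$
Evaluate (2) at $x=X_\lambda(U)$ and $y=X_\lambda(V)$. All terms on the right are nonnegative, so each $\kappa_j$ is at most $B=4L^2\|\lambda\|^2$. Applying $T[\cdot]$ yields
$$\mathcal E(F\circ X_\lambda)\le L^2\mathcal E(X_\lambda)+6L^2\|\lambda\|^2/n . \tag{8}$$

The map $\mu\mapsto X_\mu$ is a linear isometry from $\mathbb R^n$ into $L^2(SO(n);\mathbb S^n)$. Differentiating a plane rotation twice gives $E_{ij}^2X_\mu=-2(\mu_i-\mu_j)X_{e_i-e_j}$. With $\bar\mu$ the mean of the entries of $\mu$, it follows that
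$$AX_\mu=2X_{(I-P)\mu},\qquad NX_\mu=2X_{\mu-\bar\mu\mathbf1}.$$
As $P\lambda=\lambda$, we obtain $\mathcal E(X_\lambda)\le(2\sigma+4h)\|\lambda\|^2$.

On the subspace $\{X_\mu:P\mu=0\}$, the operator $I-T$ is the scalar $1-e^{-2-2\sigma-4h}\ge\frac12$. The orthogonal projection of $F\circ X_\lambda$ onto this subspace is $X_{(I-P)\bar F(\lambda)}$. Since $I-T\succeq0$, inequality (8) gives
$$\tfrac12\|(I-P)\bar F(\lambda)\|^2\le L^2(2\sigma+4h+6/n)\|\lambda\|^2 .$$
Because $1/n\le\beta\le1$, the right side is at most $CL^2\sqrt{\beta K^3}\,\|\lambda\|^2$. $\square$

## C Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* An affine map with linear part $W$ satisfies (2) with $L=\|W\|_{\rm op}$, no kernels, and $g(x)=(L^2I-W^\top W)^{1/2}x$. For a unit $\rho$ of the first kind, the kernel $\|z-z'\|^2-\|\rho(z)-\rho(z')\|^2$ is nonnegative and has rank at most $2m+2$.

For a cone projection in dimension $D$, use Moreau's decomposition $z=p-q$. Here $p$ is the projection, $q$ lies in the dual cone, and $\langle p,q\rangle=0$. Then
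$$\|z-z'\|^2-\|p-p'\|^2=\|q-q'\|^2+2\langle p,q'\rangle+2\langle p',q\rangle .$$
Write $p=(t,v)$ and $q'=(t',v')$ with the axis as first coordinate, so that $tt'\ge\|v\|\|v'\|$. Let $a_i=\|(v_1,\dots,v_i)\|$, and define $a_i'$ likewise. Then
$$\langle p,q'\rangle=(tt'-\|v\|\|v'\|)+\sum_{i=1}^{D-1}\big(a_ia_i'-a_{i-1}a_{i-1}'+v_iv_i'\big).$$
Each summand is nonnegative by Cauchy–Schwarz in the plane, and each has rank at most $3$. So the unit contributes $2D$ kernels.

Certificates of parallel units add. For a composition, use
$$L_1^2L_2^2\|\delta x\|^2-\|\delta(F_2\circ F_1)\|^2=L_2^2\big(L_1^2\|\delta x\|^2-\|\delta F_1\|^2\big)+\big(L_2^2\|\delta F_1\|^2-\|\delta(F_2\circ F_1)\|^2\big).$$
The total number of kernels is at most $2s$. $\square$

*Proof of Theorem 1(a).* Write $X=X_\lambda(U)$, with $U$ Haar distributed and independent of $\lambda$. Let $\Omega$ be the event that $\max|\lambda_i|\le3$ and the empirical variance of $\lambda$ is at least $\frac12$. Standard Gaussian concentration gives $\mathbb P(\Omega^c)\le Ce^{-cn}$.

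On $\Omega$, the projection $P$ onto $\operatorname{span}(\mathbf1,\lambda)$ has $P_{ii}\le73/n$, and $\|\lambda\|\le3\sqrt n$. Proposition 1 and Theorem 3 give
$$\|(I-P)\bar F(\lambda)\|\le C\varepsilon\sqrt n . \tag{9}$$
Hence, for $\lambda\in\Omega$,
$$\big(\mathbb E_U\|F(X)-\varphi(X)\|^2\big)^{1/2}\ge\|\bar F(\lambda)-\varphi(\lambda)\|\ge\|(I-P)\varphi(\lambda)\|-C\varepsilon\sqrt n .$$
By the semicircle law, $\|(I-P)\varphi(\lambda)\|^2/n$ converges to $R(\varphi)$ in probability, and it is bounded on $\Omega$. Take expectations over $\Omega$ and apply Jensen's inequality. $\square$

*Proof of Theorem 1(b).* The product has mean zero, so in bounding the correlation we may assume $F(0)=0$. Divide $X\sim\mathrm{GOE}((d+1)n)$ into $n\times n$ blocks, and set $B_i=\sqrt{d+1}\,X_{i,i+1}$. Let $\tilde F(X)$ have $F(B_1,\dots,B_d)$ in block $(1,d+1)$, its transpose in block $(d+1,1)$, and zeros elsewhere. This is a network of size $s$ and norm at most $C_dL$.

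On $\Omega$, the projection under $P$ of the vector $(\lambda_i^d)_i$ is $a\lambda+b\mathbf1$, with $|a|\le C_d$. By (9),
$$\big|\mathbb E\,1_\Omega\langle\tilde F(X),X^d-aX-bI\rangle\big|\le C_d\,\varepsilon n .$$
The correction terms are harmless:

- We have $\langle\tilde F,I\rangle=0$.
- Since $d\ge2$, the block $X_{1,d+1}$ is independent of the $B_i$. Hence $\mathbb E\langle\tilde F,X\rangle^2\le4\,\mathbb E\|F\|^2/n\le C_dL^2$.
- By Cauchy–Schwarz, $\Omega^c$ contributes at most $C_dL$ to $\mathbb E|\langle\tilde F,X^d\rangle|$.

As $L\le\varepsilon n$, we conclude that $|\mathbb E\langle\tilde F,X^d\rangle|\le C_d\varepsilon n$.

Expand $(X^d)_{1,d+1}$ over walks of length $d$ on the block indices, and condition on $B_1,\dots,B_d$. By sign symmetry, a walk contributes only if it uses every other block an even number of times, counting a block together with its transpose. The edges used an odd number of times must connect $1$ to $d+1$. Therefore only the walk $1,2,\dots,d+1$ contributes, and
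$$\mathbb E\langle\tilde F,X^d\rangle=2(d+1)^{-d/2}\,\mathbb E\langle F,B_1\cdots B_d\rangle .$$
This proves the correlation bound. The error bound follows from $\mathbb E\|B_1\cdots B_d\|^2=n$. $\square$

## D Proof of Theorem 2

We obtain $X^2$ from one projection onto a polyhedron. The next lemma is a quantitative form of the anchored half-space iteration used in [4].

**Lemma 6.** Let $\mathcal P\subset\mathbb R^D$ be an intersection of $M$ half-spaces that contains a ball of radius $\varrho\le1$ about $z_0$. Let $R\ge1$ and $0<\eta\le1$. There is a ReLU network of norm at most $1$ and size $\operatorname{poly}(D,M,R,1/\varrho,1/\eta)$ that approximates $\Pi_{\mathcal P}$ within $\eta$ on $\{\|x-z_0\|\le R\}$.

*Proof.* On bounded sets, a shifted ReLU implements the identity. A half-space projection is then a network of norm $1$: rotate, clip one coordinate, and rotate back.

Networks of norm at most $1$ are also closed under convex combinations $\sum\theta_iF_i$. Split $x$ into $(\sqrt{\theta_i}x)_i$, run the networks in parallel with biases scaled by $\sqrt{\theta_i}$, and add the outputs with coefficients $\sqrt{\theta_i}$.

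Write the half-spaces as $\langle a_i,z\rangle\le b_i$ with unit normals, and let $S$ be the average of their projections. For $\theta\le\frac12$, iterate
$$z\leftarrow\theta x+(1-\theta)S(z),$$
starting at $z=x$. After $t$ steps this is a network of norm at most $1$, depth $O(t)$ and width $O((t+M)D)$. The iteration contracts by the factor $1-\theta$. Its fixed point $z_\theta$ minimizes
$$\Phi(z)=\|z-x\|^2+\frac{1-\theta}{\theta M}\sum_i(\langle a_i,z\rangle-b_i)_+^2 .$$

Let $p=\Pi_{\mathcal P}(x)$. Strong convexity gives
$$\Phi(z_\theta)+\|z_\theta-p\|^2\le\|p-x\|^2\le R^2 .$$
Thus $\|z_\theta-x\|\le R$, and $z_\theta$ violates each constraint by at most $v=R\sqrt{2\theta M}$. Moving the fraction $v/(v+\varrho)$ of the way towards $z_0$ restores feasibility. Hence $\operatorname{dist}(z_\theta,\mathcal P)\le2Rv/\varrho$, and
$$\|z_\theta-p\|^2\le\|p-x\|^2-\|z_\theta-x\|^2\le4R^2v/\varrho .$$
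An inverse polynomial $\theta$ and polynomially many steps therefore suffice. $\square$

*Proof of Theorem 2.* Put $b=4\sqrt n$ and $\gamma=1/(20n^2)$. Let $\mathcal G$ consist of the $n^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. On variables $Z,Y\in\mathbb S^n$ and $w\in\mathbb R^{\mathcal G\times[n]}$, impose the linear constraints
$$w_{g,l}\ge2t(Zg)_l-t^2\quad(t\in\gamma\mathbb Z,\ |t|\le7\sqrt n),\qquad \sum_lw_{g,l}\le g^\top Yg . \tag{10}$$
Let $\mathcal P$ be this polyhedron in the coordinates $(Z,Y/\sqrt b,\gamma w)$.

Projecting the point $(2X,-\frac{\sqrt b}2I,0)$ onto $\mathcal P$ minimizes $\Psi(Z,Y)+\gamma^2\|w\|^2$, where
$$\Psi(Z,Y)=\|Z-2X\|^2+\operatorname{tr}Y+\|Y\|^2/b .$$
Call the minimizer $(Z',Y',w')$. We show that $Y'$ is close to $X^2$.

**A candidate and its multiplier.** Let $Z_*$ be the symmetric solution of $Z_*+Z_*^3/b=X$, defined by functional calculus. Then $\|Z_*\|_{\rm op}\le1$ and
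$$\|Z_*^2-X^2\|\le2\sqrt n/b=\tfrac12 .$$
Each row of $Z_*^2$ has $\ell_1$ norm at most $\sqrt n$. Hence $\Theta=I+2Z_*^2/b$ is diagonally dominant. This is the step that determines the exponent $1/4$. It gives
$$\Theta=\sum_{g\in\mathcal G}\theta_g\,gg^\top,\qquad\theta_g\ge0,\qquad\sum_g\theta_g\le\operatorname{tr}\Theta\le2n .$$

Consider the Lagrangian
$$\mathcal L(Z,Y)=\Psi(Z,Y)-\langle\Theta,Y-Z^2\rangle=\|Z-2X\|^2+\operatorname{tr}(\Theta Z^2)+\frac{\|Y-Z_*^2\|^2-\|Z_*^2\|^2}b .$$
It is convex in $Z$. Its $Z$-gradient at $Z_*$ is $4(Z_*+Z_*^3/b-X)=0$. Therefore
$$\mathcal L(Z',Y')\ge\Psi(Z_*,Z_*^2)+\|Y'-Z_*^2\|^2/b . \tag{11}$$

**Discretization error.** The point $(Z_*,Z_*^2,w)$ with $w_{g,l}=(Z_*g)_l^2$ satisfies (10), and $\|w\|^2\le4n^2$. Thus
$$\Psi(Z',Y')\le\Psi(Z_*,Z_*^2)+4n^2\gamma^2 .$$
The origin is also feasible, and (10) forces $\operatorname{tr}Y'\ge0$. Hence $\|Z'-2X\|\le2\sqrt n$, which gives $|(Z'g)_l|\le6\sqrt n$.

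Choosing the nearest grid point $t$ in (10) yields $g^\top Y'g\ge\|Z'g\|^2-n\gamma^2$. It follows that
$$\mathcal L(Z',Y')\le\Psi(Z',Y')+2n^2\gamma^2 .$$
Together with (11), this gives $\|Y'-Z_*^2\|^2\le6bn^2\gamma^2\le\frac1{16}$. So $\|Y'-X^2\|\le\frac34$.

**The network.** At $Z=0$, $Y=2nI$, $w=\mathbf1$, every constraint in (10) has slack at least $1$. The number of constraints and their coefficients in the scaled coordinates are polynomially bounded. Thus $\mathcal P$ contains a ball of inverse polynomial radius, at polynomial distance from all the points to be projected.

Apply Lemma 6 with $\eta=1/(4\sqrt b)$, and multiply the second output block by $\sqrt b$. The resulting network has polynomial size and error at most $1$. Its norm is at most $2\sqrt b=4n^{1/4}$. $\square$

## E Related Works

The closest work falls into three groups.

- *Expressivity of constrained networks.* The separation in [1] is exact and concerns one hidden layer. Anil et al. [2] studied multivariate sorting activations under norm constraints. Goujon [4] and Murari et al. [10] prove universality under spectral norm constraints. Theorem 1 shows how costly this universality is for basic matrix operations. Hertrich and Loho [11] obtain lower bounds at every depth from extension complexity, for monotone and input-convex networks. Our networks have no sign or convexity restriction.

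- *Lower bounds for convex formulations.* Braun et al. [12], Fawzi [13], and Song and Parrilo [14] prove that certain semidefinite sets cannot be approximated by small linear programs or by few small semidefinite blocks. Their results concern containment or Gaussian width of convex sets. Theorem 1 concerns average-case prediction and identifies the limiting error. Testing a factorization against an almost nonnegative functional is the standard hyperplane separation method in that literature. The closest instance is the truncated noise kernel of Pelleriti and Pokutta [15], which builds on work of Kothari and Lin. That kernel also obstructs semidefinite factorizations, whereas our application must leave the semidefinite unit unobstructed. To our knowledge, the signed diffusion of Theorem 4 and the threshold $n^{1/4}$ are new.

- *Techniques.* Controlling a negative part by an energy inequality is the classical Beurling–Deny and Stampacchia argument. The overlap estimate in Lemma 1 is of the type used for monogamy of entanglement, and the basis in Lemma 5 is Auerbach's maximal-volume basis. Splitting an SOC into three-dimensional pieces follows Ben-Tal and Nemirovski [9]. Appendix D uses the diagonally dominant cone, as in [16]. Its projection onto an epigraph and its Halpern-type iteration follow [4].
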